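# Learning the Lengthscale of a Bayesian Neural Network: Sharp Contraction Rates for Poisson Process Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson process radial basis function networks (PoRB-NETs) were designed to learn an input-dependent lengthscale. Yet the guarantee available for them is consistency, without a rate, when the lengthscale is constant. We prove an oracle inequality for the posterior of the full hierarchical model, valid for every input distribution on the cube and every square integrable regression function. We derive contraction rates on Besov balls and prove lower bounds with matching exponents. On spatially inhomogeneous classes, Matérn and squared exponential priors on the intensity lose a power of the sample size. A rougher covariance makes one fixed prior minimax, up to logarithms, on all bounded Besov balls with $p\ge1$.

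## 1 Introduction

Many regression functions vary quickly in a few places and slowly elsewhere. A prior for such functions should be able to shorten its lengthscale locally. The PoRB-NET of Coker et al. (2019) does this with one hidden layer. Its centers form a Poisson process, and each unit is narrower where the intensity is higher. A Gaussian process (GP) prior on the intensity lets the data choose the local lengthscale.

The main theorem of Coker et al. (2019, 2020) states that the posterior is Hellinger consistent when the intensity is constant and the inputs are uniform. This leaves open how fast the model learns, and whether learning the lengthscale helps.

Two features of the prior make these questions hard. First, the location of a unit determines its scale, so wide and narrow units cannot be superposed freely. Second, the GP has little mass in small balls, so we cannot afford to pin the scales down accurately. We handle the first by stopping a Brownian motion on the graph of the lengthscale, and the second by a stable resampling of Gaussian mixtures.

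Our contributions are: (i) an oracle inequality for both the homogeneous and the hierarchical model; (ii) consistency for every design, and adaptation to smoothness and intrinsic dimension; (iii) exact contraction exponents on Besov balls, as explicit functions of the hyperpriors; and (iv) a covariance under which the posterior is nearly minimax over the whole bounded Besov scale.

## 2 Related Work

**Rates for Bayesian neural networks.** The consistency proof for PoRB-NETs follows Lee (2000). Nearly minimax Besov rates are known for deep ReLU networks (Lee and Lee, 2022; Lee et al., 2025; Castillo and Egels, 2025). For shallow networks, Agapiou et al. (2026) treat tempered posteriors with priors that depend on the sample size. Nguyen et al. (2026) use a fixed prior, a tempered posterior and Hölder smoothness at most one, and they obtain a small explicit logarithmic factor. We treat the ordinary posterior of a fixed shallow prior, at every smoothness and on inhomogeneous classes, and we also prove lower bounds.

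**Kernel mixtures and Gaussian priors.** De Jonge and van Zanten (2010) prove Hölder adaptation for kernels on a grid with a common bandwidth. Wolpert et al. (2011) and Naulet and Rousseau (2017) study mixtures whose scales are not determined by their locations. Tang et al. (2024) prove adaptation to intrinsic dimension for GPs. Agapiou and Wang (2024) show that Gaussian priors are suboptimal on inhomogeneous Besov classes. Their argument uses linearity of the posterior mean, which fails here. Kirichenko and van Zanten (2015) give rates for sigmoidal Cox processes when the points are observed, whereas our points are latent.

**Sources of our tools.** We use the testing method of Ghosal et al. (2000) and the prior mass approach to lower bounds of Castillo (2008). Lemma 2 is an instance of classical parabolic balayage (Doob, 1984). Lemma 3 uses the norming set idea of Jetter et al. (1999). Nonlinear approximation by Gaussians with free scales was developed by Hangelbroek and Ron (2010), and Appendix B is in the same spirit.

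## 3 Background

**Regression.** The data $\mathcal D_n$ are $n$ independent pairs with $x_i\sim P_X$ on $\mathcal X=[0,1]^D$ and $y_i=g_0(x_i)+e_i$. The errors are $\mathcal N(0,\sigma^2)$, independent of the inputs, with $\sigma$ known. We write $L=\log n$. The Hellinger distance between the joint laws given by $f$ and $g_0$ satisfies

$$D_H^2(f,g_0)=2\int\Big(1-e^{-(f-g_0)^2/(8\sigma^2)}\Big)\,\mathrm dP_X\asymp\int\min\{(f-g_0)^2,1\}\,\mathrm dP_X .\tag{1}$$

The posterior *contracts at rate* $\epsilon_n$ if $\Pi(D_H(f,g_0)>\epsilon_n\mid\mathcal D_n)\to0$ in probability.

**Intrinsic dimension.** Let $S$ be the support of $P_X$. We fix $d\in[1,D]$ and $A_0$ such that, for all $0<\rho\le r$ and every cube $Q$ of side $r$,

$$S\cap Q\text{ can be covered by at most }A_0(r/\rho)^d\text{ cubes of side }\rho.\tag{2}$$

Every design satisfies this with $d=D$.

**Besov balls.** For $\beta,R>0$ and $1\le p,q\le\infty$, let $\mathcal B^\beta_{p,q}(R)$ consist of the functions on $\mathbb R^D$ whose supremum norm and $B^\beta_{p,q}$ norm are at most $R$. The case $p=q=\infty$ corresponds to Hölder smoothness, and there we use continuous versions. The classes with $p<2$ are the spatially inhomogeneous ones.

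## 4 PoRB-NET priors

**Generative model.** Let $\mathcal C$ be a closed cube with $\mathcal X$ in its interior. Given an intensity $\lambda$, the centers $c_1,\dots,c_K$ form a Poisson process on $\mathcal C$, and

$$f(x)=b+\sum_{k=1}^Kw_k\exp(-s_k^2|x-c_k|^2),\qquad s_k=s_0\lambda(c_k).$$

The bias and the i.i.d. weights are independent centered Gaussians with fixed positive variances. We call $\ell(c)=1/(s_0\lambda(c))$ the lengthscale at $c$. The intensity is that of a sigmoidal Gaussian Cox process (Adams et al., 2009),

$$\lambda(c)=\lambda^*\operatorname{sigmoid}(h(c)).$$

**Prior on the shape of the intensity.** The process $h$ is a continuous, centered, stationary GP with an index $\nu\in[0,\infty]$.

- For $0<\nu<\infty$, its spectral density is comparable to $(1+|\xi|)^{-D-2\nu}$. This includes the Matérn kernels.
- For $\nu=\infty$, its spectral measure has all moments finite. This includes the squared exponential kernel and $h\equiv0$.
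- For $\nu=0$, its spectral density is comparable to $(1+|\xi|)^{-D}\log^{-24}(e+|\xi|)$.

**Prior on the level of the intensity.** Let $G$ be a Gamma variable with fixed parameters, independent of $h$. For $\kappa\in\{1,2\}$ we set $(\lambda^*)^\kappa=G$. We write $\kappa=0$ for the choice $\lambda^*=G/\int_{\mathcal C}\operatorname{sigmoid}(h)$, which puts the Gamma prior on the expected number of units.

The homogeneous model of Coker et al. has $h\equiv0$ and $\kappa=2$. Their hierarchical model has $\kappa=1$ and leaves the covariance to the user. The case $\kappa=0$ is our modification. None of these priors depends on $n$, $d$ or $g_0$.

## 5 Contraction of PoRB-NET predictions

We compare the posterior with networks whose scales are not tied to their centers. Let $\mathcal G_n$ be the set of finite sums

$$g(x)=\sum_{i=1}^Ia_i\exp(-u_i^2|x-z_i|^2),\qquad z_i\in\mathcal C,\quad 1\le u_i\le n .$$

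For such a representation, put $\bar u=\max_iu_i$ and define its amplitude and its cost by

$$B(g)=1+\sup_x\sum_i|a_i|e^{-u_i^2|x-z_i|^2},\qquad N(g)=\bar u^{\kappa}+\min_{1\le u\le\bar u}\Big\{u^d+\sum_{i:\,u_i>u}u_i^\gamma\Big\},$$

where

$$\gamma=\frac{2\nu d}{d+2\nu}\qquad(\gamma=d\text{ if }\nu=\infty).$$

A background resolution $u$ costs $u^d$, and each narrower unit adds $u_i^\gamma$. Finally, let $\phi_n=-\log P(\sup_{\mathcal C}|h|\le L^{-5})$. By Lemma 1, $\phi_n$ is at most a power of $L$ if $\nu>0$, and at most $n^{o(1)}$ if $\nu=0$.

**Theorem 1.** (Oracle inequality for PoRB-NETs) *Define*

$$\mathcal R_n(g_0)=\inf_{g\in\mathcal G_n}\Big\{\|g-g_0\|_{L^2(P_X)}^2+\frac{B(g)^2N(g)+\phi_n}{n}\Big\}.$$

*There is a constant $C$, depending only on the prior, $\sigma$, $d$ and $A_0$, such that for all $n\ge C$ and all $g_0\in L^2(P_X)$, with probability at least $1-C/L$,*

$$\Pi\big(D_H^2(f,g_0)>L^C\,\mathcal R_n(g_0)\mid\mathcal D_n\big)\le 1/n .$$

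*Proof outline.* Given $g$, we construct a set of intensities whose lengthscale at each $z_i$ is below $1/u_i$. For each of them, $g$ is exactly a mixture of units whose scales follow the intensity. We move this mixture onto the Poisson centers while keeping the weights of order $B(g)$. This bounds the prior mass near $g$ from below, and a testing argument finishes the proof. Appendix A gives the details.

If $|g_0|\le R$, then (1) gives the same rate in $L^2(P_X)$ for posterior draws clipped to $[-R,R]$. By Jensen's inequality it also holds for their posterior mean.

**Corollary 1.** (Consistency and adaptation to dimension) *For every prior of Section 4:*

*(a) The posterior is Hellinger consistent for every $P_X$ and every $g_0\in L^2(P_X)$.*

*(b) Uniformly over $\mathcal B^\beta_{\infty,\infty}(R)$, it contracts at rate $L^Cn^{-\beta/(2\beta+\max(d,\kappa))}$.*

Part (a) contains the Hellinger consistency theorem of Coker et al. and extends it to the hierarchical model. When $\nu=\kappa=0$ we have $N(g)\le I+2$, so the posterior competes with freely parametrized networks at a cost governed by their number of units.

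## 6 Smoothness, Lengthscale, and Adaptation

In this section $d=D$, and $P_X$ has a density bounded away from zero and infinity on $\mathcal X$. If $p<2$, put $\theta=1/p-1/2$ and $m=\min(D,\beta p)$. If $p\ge2$, put $\theta=m=0$. Let

$$\gamma'=\min(\gamma,m),\qquad\zeta=\max(\gamma'+D-m,\ \kappa),\qquad\alpha=\min\Big\{\frac{\beta-\gamma'\theta}{D},\ \frac{\beta-m\theta}{\zeta}\Big\}.\tag{3}$$

Both numerators are positive, and the second ratio is infinite if $\zeta=0$. Set $\epsilon_n=n^{-\alpha/(2\alpha+1)}$.

**Theorem 2.** (Exact contraction exponent on Besov balls)

*(i) For some $C$, the posterior contracts at rate $L^C\epsilon_n$, uniformly over $\mathcal B^\beta_{p,q}(R)$.*

*(ii) Suppose that $\beta\ge D\theta$ or $\nu=0$. If $\nu<\infty$, there are a constant $C$ and functions $g_n\in\mathcal B^\beta_{p,q}(R)$ such that*

$$\Pi\big(D_H(f,g_n)\le L^{-C}\epsilon_n\mid\mathcal D_n\big)\to0$$

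*in probability under $g_n$. Along a subsequence of sample sizes, this holds for one fixed function in the ball. If $\nu=\infty$, both statements hold with $n^{-\delta}$ in place of $L^{-C}$, for any fixed $\delta>0$.*

*Proof outline.* For (i), we spend the budget in Theorem 1 on the largest local coefficients at each scale. For (ii), we place fine oscillations inside coarser ones. Fitting a fine oscillation requires a short lengthscale. The regularity of $h$ then forces a nearby region to contain no units of intermediate lengthscale, and there are too few narrow units to fit the coarse oscillation there. Appendices B and C give the details.

**A sufficiently rough intensity is minimax.** The smallest index removes the polynomial loss.

**Corollary 2.** (Minimax adaptation) *Let $\nu=0$. Suppose that $\kappa=0$, or that $\kappa=1$ and $D\ge2$. For all $\beta>0$ and $1\le p,q\le\infty$, the posterior contracts on $\mathcal B^\beta_{p,q}(R)$ at rate*

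$$L^Cn^{-\min\{\beta/(2\beta+D),\ \beta p/(2D)\}},$$

*which is minimax up to the logarithmic factor.*

*Proof.* For $\kappa=0$, substitute $\gamma=0$ in (3). Taking $\kappa=1$ changes $\zeta$ only if $D-m<1$. The second ratio is then $\beta-m\theta\ge\beta p/2\ge\beta/D$, so $\alpha$ is unchanged. The lower bound $n^{-\beta/(2\beta+D)}$ is the classical one (Stone, 1982). When $\beta p<D$, Assouad's lemma applied to order $n^{1-\beta p/D}$ disjoint smooth bumps, of small constant height and volume $1/n$, gives the lower bound $n^{-\beta p/(2D)}$. ∎

**Standard covariances lose a power of $n$.** If $\nu>0$, $p<2$ and $\beta\ge D\theta$, then $\alpha<\beta/D$, so the posterior is polynomially slower than minimax. Table 1 gives two examples. The first includes functions of bounded variation, since $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$.

| | $\nu=0$ | Matérn $1/2$ | Matérn $3/2$ | Squared exponential, or $h\equiv0$ | Minimax |
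|---|---|---|---|---|---|
| $\beta=1,\ p=1$ | $1/4$ | $3/16$ | $1/6$ | $1/6$ | $1/4$ |
| $\beta=2,\ p=1$ | $1/3$ | $5/16$ | $7/24$ | $1/4$ | $1/3$ |

*Table 1: The exact exponent $\alpha/(2\alpha+1)$ for $D=2$ and $\kappa=1$.*

**In one dimension, the Gamma prior sets the rate.** For $D=\kappa=1$ we get $\alpha=\beta-m\theta$ for every covariance. In the range of Theorem 2(ii), learning $h$ therefore does not improve the worst-case exponent. The homogeneous prior with $\kappa=2$ is slower still: its exponent on Hölder balls is $\beta/(2\beta+2)$.

## 7 Discussion

The covariance of $h$ determines what the prior charges for a narrow unit. In dimension two or more, changing this covariance alone makes the original hierarchical model nearly minimax. In dimension one, we also move the Gamma prior from the upper bound of the intensity to its integral.

We determine powers of $n$ and have not optimized the logarithms. We do not prove matching lower bounds for lower-dimensional designs, or when $\nu>0$ and $\beta<D\theta$. The noise variance is known throughout. All results concern the exact posterior, and a rough $h$ may make sampling harder.

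## 8 Conclusion

The consistency of PoRB-NETs extends to an oracle inequality that covers learned lengthscales and arbitrary designs. On Besov balls in the range of Theorem 2(ii), this inequality gives the exact contraction exponent. It also identifies hyperpriors under which a single shallow network prior adapts to spatial inhomogeneity at nearly the minimax rate.

## References

Adams, R. P., Murray, I., and MacKay, D. J. C. (2009). Tractable nonparametric Bayesian inference in Poisson processes with Gaussian process intensities. *ICML*.

Agapiou, S., Castillo, I., and Egels, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.

Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli*, 30.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2.

Castillo, I. and Egels, P. (2025). Posterior and variational inference for deep neural networks with heavy-tailed weights. *JMLR*, 26.

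Coker, B., Pradier, M. F., and Doshi-Velez, F. (2019). Towards expressive priors for Bayesian neural networks: Poisson process radial basis function networks. arXiv:1912.05779.

Coker, B., Pradier, M. F., and Doshi-Velez, F. (2020). PoRB-Nets: Poisson process radial basis function networks. *UAI*, PMLR 124.

de Jonge, R. and van Zanten, J. H. (2010). Adaptive nonparametric Bayesian inference using location-scale mixture priors. *Ann. Statist.*, 38.

Doob, J. L. (1984). *Classical Potential Theory and Its Probabilistic Counterpart*. Springer.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, 28.

Hangelbroek, T. and Ron, A. (2010). Nonlinear approximation using Gaussian kernels. *J. Funct. Anal.*, 259.

Jetter, K., Stöckler, J., and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.*, 68.

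Kirichenko, A. and van Zanten, H. (2015). Optimality of Poisson processes intensity learning with Gaussian processes. *JMLR*, 16.

Lee, H. K. H. (2000). Consistency of posterior distributions for neural networks. *Neural Networks*, 13.

Lee, K. and Lee, J. (2022). Asymptotic properties for Bayesian neural network in Besov space. *NeurIPS*.

Lee, K., Lin, L., Park, J., and Jeong, S. (2025). Posterior contraction for sparse neural networks in Besov spaces with intrinsic dimensionality. *NeurIPS*.

Li, W. V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics*, 19.

Naulet, Z. and Rousseau, J. (2017). Posterior concentration rates for mixtures of normals in random design regression. *Electron. J. Stat.*, 11.

Nguyen, H. D., Westerhout, J., and Arbel, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.

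Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10.

Tang, T., Wu, N., Cheng, X., and Dunson, D. (2024). Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wolpert, R. L., Clyde, M. A., and Tu, C. (2011). Stochastic expansions using continuous dictionaries: Lévy adaptive regression kernels. *Ann. Statist.*, 39.

## Appendix A: Proof for the oracle inequality

### Definitions and notation

Throughout, $n$ is large. Constants $c,C$, and those implicit in $\lesssim$, depend only on fixed parameters. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. Cubes are parallel to the axes, and distances to sets are in the maximum norm. We write $\|\eta\|$ for total variation and

$$p_t(x)=(\pi t)^{-D/2}e^{-|x|^2/t},\qquad\text{so that}\qquad\partial_tp_t=\tfrac14\Delta p_t .$$

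Let $\mathbb H$ be the reproducing kernel Hilbert space of $h$ on $\mathcal C$. If $h$ has spectral density $\varphi$, then $\|F\|_{\mathbb H}^2\lesssim\int|\hat F|^2/\varphi$. We use the following standard facts. For the first three, see Li and Shao (2001).

- **(F1)** For $h_0\in\mathbb H$, $P(\|h-h_0\|_\infty\le\delta)\ge e^{-\|h_0\|_{\mathbb H}^2/2}P(\|h\|_\infty\le\delta)$.
- **(F2)** (Khatri–Šidák) Under a centered Gaussian measure, a symmetric slab and a closed symmetric convex set are nonnegatively correlated.
- **(F3)** (Borell) If a continuous seminorm $\Phi$ is at most $v$ on the unit ball of $\mathbb H$, then $P(\Phi(h)>\mathbb E\Phi(h)+t)\le e^{-t^2/(2v^2)}$.
- **(F4)** (Markov) A polynomial $P$ of degree at most $M$ satisfies $\|\partial_iP\|_\infty\le M^2\|P\|_\infty$ on $[-1,1]^D$.
- **(F5)** (Ghosal et al., 2000, Section 7) Suppose $\mathcal F$ is covered by $\mathcal N$ Hellinger balls of radius $\epsilon/8$, and $n\epsilon^2\ge1$. Then some test has error at most $C\mathcal Ne^{-cn\epsilon^2}$ under $g_0$, and at most $e^{-cn\epsilon^2}$ under each $f\in\mathcal F$ with $D_H(f,g_0)>\epsilon$.

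### A.1 Supporting results

**Lemma 1.** (Small balls) *If $\nu>0$, then $\phi_n\le L^C$. If $\nu=0$, then $\phi_n\le e^{C\sqrt L}$.*

*Proof.* Splitting the spectral integral at $|\xi|=2^{j/2}$ shows that $\mathbb E|h(x)-h(y)|^2\lesssim v_j^2$ for $|x-y|\lesssim2^{-j}$. Here $v_j^2=2^{-j\min(\nu,1)}$ if $\nu>0$, and $v_j^2=j^{-23}$ if $\nu=0$. Let $[x]_j$ be the center of the level $j$ dyadic subcube of $\mathcal C$ that contains $x$. The Gaussian maximal inequality, applied to the $2^{jD}$ increments at each level, gives

$$\mathbb E\sup_x|h(x)-h([x]_J)|\lesssim\sum_{j>J}\sqrt j\,v_j .$$

This expectation is at most $L^{-5}/4$ for some $J\lesssim\log L$ if $\nu>0$, and for some $J\lesssim\sqrt L$ if $\nu=0$. The supremum is then at most $L^{-5}/2$ with probability at least $1/2$. Intersect this event with the $2^{JD}$ slabs $|h([x]_J)|\le L^{-5}/2$. By (F2), $\phi_n\lesssim2^{JD}\log L$. ∎

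**Lemma 2.** (Sweeping a wide unit onto a prescribed lengthscale) *Let $t:\mathbb R^D\to[t_*,\infty)$ be continuous, with $t_*>0$. If $T\ge t(z)$, there is a probability measure $\eta$ such that, for all $x$,*

$$p_T(x-z)=\int p_{t(c)}(x-c)\,\eta(\mathrm dc).$$

*Proof.* Let $W$ be Brownian motion with generator $\Delta/4$, started at $z$. The continuous function $v\mapsto T-v-t(W_v)$ is nonnegative at $0$ and nonpositive at $T-t_*$. Let $\tau$ be its first zero. For each $x$, the process $p_{T-v}(x-W_v)$ is a bounded martingale on $[0,T-t_*]$. Optional stopping gives the identity, with $\eta$ the law of $W_\tau$. ∎

**Lemma 3.** (Resampling with perturbed centers and scales) *Fix $C_*$. Divide $Q=y+\ell[-1,1]^D$ into $\lceil L^5\rceil^D$ congruent boxes. Choose any point $c_k$ in each box, and any numbers $t_k$ in $\mathcal T=\{t:|t/\ell^2-1|\le C_*L^{-5}\}$. For every finite signed measure $\eta$ on $Q\times\mathcal T$, there are numbers $v_k$ with $\sum_k|v_k|\le2\|\eta\|$ and*

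$$\sup_x\Big|\int p_t(x-c)\,\eta(\mathrm dc,\mathrm dt)-\sum_kv_kp_{t_k}(x-c_k)\Big|\lesssim2^{-L^{6/5}}\ell^{-D}\|\eta\|.$$

*Proof.* By scaling, take $y=0$, $\ell=1$ and $\|\eta\|=1$. Put $M=\lceil L^{6/5}\rceil$. For a signed measure $\mu$ on $\mathbb R^D$ with $\|\mu\|\le1$, let

$$U(c,\tau)=\int p_{1+\tau}(x-c)\,\mu(\mathrm dx).$$

For $c\in Q$ and $|\tau|\le1/8$, the function $z\mapsto U(zc,z^2\tau)$ extends holomorphically to $|z|\le2$. It is bounded there by a constant depending only on $D$, because $\operatorname{Re}(1+z^2\tau)^{-1}\ge2/3$. Let $P(c,\tau)$ be its Taylor polynomial of degree $M$ in $z$, evaluated at $z=1$. Cauchy's estimate gives $|U-P|\lesssim2^{-M}$.

The coefficient of $z^j$ is the part of the Taylor series of $U$ of weight $j$, where each $c_i$ has weight one and $\tau$ has weight two. Each such part solves the heat equation. Hence, with $P_0=P(\cdot,0)$,

$$P(c,\tau)=\sum_{i\ge0}\frac{(\tau/4)^i}{i!}\Delta^iP_0(c).$$

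Let $c,c'$ lie in the same box and let $1+\tau\in\mathcal T$. Since $M^4L^{-5}\to0$, (F4) gives

$$|P(c,\tau)-P_0(c')|\le\big(e^{DM^4|\tau|/4}-1+2DM^2L^{-5}\big)\sup_Q|P_0|\le\tfrac14\sup_Q|P_0| .$$

It follows that $|P(c,\tau)|\le\frac54\sup_Q|P_0|\le\frac53\max_k|P(c_k,t_k-1)|$. Therefore

$$\Big|\int U(c,t-1)\,\mathrm d\eta\Big|\le2\max_k|U(c_k,t_k-1)|+C2^{-M}.$$

The first term on the right is the support function, at $\mu$, of the compact convex set $\{\sum_kv_kp_{t_k}(\cdot-c_k):\sum_k|v_k|\le2\}$ in $C_0(\mathbb R^D)$. The inequality holds for every $\mu$ in the dual unit ball. By the Hahn–Banach theorem, the mixture is within $C2^{-M}$ of that set. ∎

**Proposition 1.** (Prior mass near a free network) *Let $g\in\mathcal G_n$, $B=B(g)$ and $N=N(g)$. If $B^2N\le n$, then*

$$\Pi\Big(\sup_S|f-g|\le1/n\Big)\ge\exp(-L^CB^2N-\phi_n).$$

*Proof.* **Step 1: Construct a target for $h$.** Let $u$ attain the minimum in $N(g)$. Put $J_0=\lceil\log_2u\rceil$ and $J=\lceil\log_2\bar u\rceil\lesssim L$. If $\nu=\infty$, then $\gamma=d$ and $u=\bar u$, so the sums below are empty and $h_0=0$. For $J_0<j\le J$, let

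$$Z_j=\{z_i:u_i>2^{j-1}\},\qquad r_j=2^{-j(1-\gamma/d)}\in[2^{-j},1].$$

The sets $Z_j$ decrease in $j$, and

$$r_j^{-2\nu}=(2^jr_j)^d=2^{j\gamma},\qquad|Z_j|2^{j\gamma}\lesssim N,\qquad2^{J_0d}\lesssim N.\tag{4}$$

Mollifying the indicator of the $2r_j$-neighborhood of $Z_j$ gives a smooth function $\chi_j$ with values in $[0,1]$. It equals one within distance $r_j$ of $Z_j$, is supported in $U_j=\{c:\operatorname{dist}(c,Z_j)<3r_j\}$, and has derivatives of order $i$ bounded by $C_ir_j^{-i}$. Define

$$\psi=J_0+\sum_{J_0<j\le J}\chi_j,\qquad h_0=(\psi-J)\log2\le0 .$$

By construction, $2^{\psi(z_i)}\ge u_i$ for every $i$.

Let $j(c)$ be the largest $j$ with $c\in U_j$, or $J_0$ if there is none. The radii $r_j$ decrease geometrically, so $\chi_j(c)=1$ for $J_0<j\le j(c)-C$. Thus

$$j(c)-C\le\psi(c)\le j(c),\qquad|\nabla\psi(c)|\lesssim2^{j(c)}.$$

In particular, $2^{-\psi}$ has a bounded Lipschitz constant.

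For $\nu<\infty$ and a large fixed integer $i$, the spectral density satisfies $1/\varphi(\xi)\lesssim L^{24}r_j^{-D-2\nu}(1+r_j|\xi|)^{2i}$. Since $U_j$ has volume $O(|Z_j|r_j^D)$, Plancherel's identity and (4) give $\|\chi_j\|_{\mathbb H}^2\lesssim L^{24}N$. Constants belong to $\mathbb H$, as restrictions of smooth compactly supported functions. Hence $\|h_0\|_{\mathbb H}^2\lesssim L^{26}N$.

**Step 2: Condition on the intensity.** Put $\Lambda=L^52^J$ and consider the event

$$\sup_{\mathcal C}|h-h_0|\le L^{-5},\qquad\Lambda\le\lambda^*\le2\Lambda.\tag{5}$$

Extend $h-h_0$ to $\mathbb R^D$ by projection onto $\mathcal C$, and extend $\lambda$ and $\ell$ accordingly. On (5),

$$\ell(c)\asymp L^{-5}2^{-\psi(c)}\asymp L^{-5}2^{-j(c)}.\tag{6}$$

If $|c-y|_\infty\le\ell(y)$, the Lipschitz bound on $2^{-\psi}$ gives $|\psi(c)-\psi(y)|\lesssim L^{-5}$. Since $\log\operatorname{sigmoid}$ is 1-Lipschitz,

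$$|\ell(c)^2/\ell(y)^2-1|\lesssim L^{-5}\qquad\text{for }c\in Q_y:=y+\ell(y)[-1,1]^D.\tag{7}$$

Because $d\ge1$, we have $2^jr_j^D\le(2^jr_j)^d$. So (4) and (6) give

$$L^5\lesssim\int_{\mathcal C}\lambda\lesssim L^5\Big(2^{J_0}+\sum_j|Z_j|r_j^D2^j\Big)\lesssim L^6N.\tag{8}$$

A Gamma variable satisfies $P(x\le G\le2x)\ge e^{-Cx}$ for $x\ge1$. If $\kappa>0$, apply this with $x=\Lambda^\kappa\lesssim L^{10}N$. If $\kappa=0$, apply it given $h$, with $x=\Lambda\int_{\mathcal C}\operatorname{sigmoid}(h)$, and use (8). Together with (F1), this shows that (5) has probability at least $\exp(-L^CN-\phi_n)$. We now fix any intensity satisfying (5).

**Step 3: Sweep $g$ onto this lengthscale.** By (6), $\ell(z_i)\le1/u_i$. Apply Lemma 2 to each unit of $g$, with $t=\ell^2$ and $T=u_i^{-2}$, to obtain probability measures $\eta_i$. The measure $\eta=\sum_ia_i\pi^{D/2}u_i^{-D}\eta_i$ satisfies

$$g(x)=\int p_{\ell(c)^2}(x-c)\,\eta(\mathrm dc),\qquad\int p_{\ell(c)^2}(x-c)\,|\eta|(\mathrm dc)\le B.\tag{9}$$

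Each unit of $g$ has at least a fixed fraction of its integral in $\mathcal C+[-1,1]^D$, so $\|\eta\|\lesssim B$. Let $V=\{c:\operatorname{dist}(c,S)\le L\ell(c)\}$. The part of $\eta$ outside $V$ contributes $O(B(L^5n)^De^{-L^2})$ on $S$, which is negligible.

**Step 4: Cover $V$ by cells.** A point $c\in V$ with $j(c)=j$ is within $2^{-j}$ of a point of $S$. If $j>J_0$, that point of $S$ is within $4r_j$ of $Z_j$. By (2) and (4), the set $\{c\in V:j(c)=j\}$ is therefore covered by $O(N)$ cubes of side $2^{-j}$, for every $J_0\le j\le J$.

Subdivide these cubes into pieces whose side is a small multiple of $L^{-5}2^{-j}$. In each piece that meets the set, choose a point $y$ of the set. By (6), the resulting $O(L^{5D+1}N)$ cells $Q_y$ cover $V$. They lie in $\mathcal C$, since $L\ell\lesssim L^{-4}$.

Split $\eta|_V$ into restrictions $\eta_y$ to disjoint sets, with $\eta_y$ carried by $Q_y$. Evaluating the inequality in (9) at $x=y$ and using (7) gives

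$$\|\eta_y\|\lesssim B\,\ell(y)^D.\tag{10}$$

**Step 5: Place the centers and weights.** Divide each cell into boxes as in Lemma 3, and list all the boxes as $A_1,\dots,A_{K_*}$. They may overlap, and $K_*\lesssim L^{10D+1}N$. By (6), $\int_{A_k}\lambda\ge n^{-2D}$. With the centers labeled in random order, (8) gives

$$P(K=K_*,\ c_k\in A_k\text{ for all }k\mid\lambda)=\frac{e^{-\int_{\mathcal C}\lambda}}{K_*!}\prod_k\int_{A_k}\lambda\ge e^{-L^CN}.$$

On this event, (7) allows us to apply Lemma 3 in each cell. We take $t_k=\ell(c_k)^2$ and the image of $\eta_y$ under $c\mapsto(c,\ell(c)^2)$. By (10), the weights $w_k^*=v_k(\pi t_k)^{-D/2}$ satisfy $|w_k^*|\lesssim B$, and the total error on $S$ is negligible.

It now suffices that $|b|$ and all $|w_k-w_k^*|$ be at most $1/(2n(K_*+1))$. This has conditional probability at least $\exp(-CK_*(B^2+L))$. Multiplying the three probability bounds proves the proposition. ∎

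### A.2 Main theorem

*Proof of Theorem 1.* Write $\mathcal R=\mathcal R_n(g_0)\ge1/n$. Since $D_H^2\le2$, we may assume $\mathcal R\le1/2$. Choose $g$ attaining the infimum within a factor of two, so that Proposition 1 applies.

**Bound the evidence.** If $\sup_S|f-g|\le1/n$, the log likelihood ratio of $f$ to $g_0$ is at least

$$-\frac1{\sigma^2}\Big(\Big|\sum_ie_i(g-g_0)(x_i)\Big|+\frac1n\sum_i|e_i|+\sum_i(g-g_0)^2(x_i)+\frac1n\Big).$$

The expression in parentheses does not depend on $f$ and has expectation $O(n\mathcal R)$. Let $\mathcal Z$ be the likelihood ratio integrated against the prior. By Markov's inequality and Proposition 1, there is $C_0\ge1$ such that

$$P\big(\mathcal Z<\exp(-L^{C_0}n\mathcal R)\big)\lesssim1/L.\tag{11}$$

**Construct a sieve.** Put $N_1=L^{C_0+1}n\mathcal R\ge L^2$ and $\epsilon^2=N_1L^2/n$. We may assume $N_1\le n$. Let $\mathcal F$ contain the networks with $K\le N_1$ and $|b|,|w_k|\le n$.

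Under each of our priors, $\int_{\mathcal C}\lambda$ has an exponential moment. So does $K$, because $\mathbb Ee^{tK}=\mathbb E\exp((e^t-1)\int_{\mathcal C}\lambda)$. Hence $\Pi(\mathcal F^c)\lesssim e^{-cN_1}$.

The functions $\exp(-s^2|x-c|^2)$ are bounded by one and are a fixed monotone transform of members of a vector space of dimension $D+2$. They form a VC-subgraph class, so their $L^2(P_X)$ covering number at radius $\delta<1$ is at most $(C/\delta)^C$, uniformly in $P_X$ (van der Vaart and Wellner, 1996, Section 2.6). Discretizing units and weights at precision $n^{-4}$ covers $\mathcal F$ by $e^{CN_1L}$ Hellinger balls of radius $1/n$.

**Test.** By (F5), there is a test $\mathsf T$ with negligible error under $g_0$ such that, by Fubini's theorem,

$$\mathbb E\Big[(1-\mathsf T)\,\mathbf 1\{\mathcal Z\ge e^{-N_1/L}\}\,\Pi(D_H>\epsilon\mid\mathcal D_n)\Big]\le e^{N_1/L}\big(\Pi(\mathcal F^c)+e^{-cN_1L^2}\big).$$

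The right side is negligible. Markov's inequality and (11) complete the proof. ∎

## Appendix B: Proof for the upper rates

### B.1 Supporting results

Let $g_0\in\mathcal B^\beta_{p,q}(R)$. Let $\Psi$ be smooth and even, equal to one on $|\xi|\le1$ and zero on $|\xi|\ge2$. Write $S_j$ for the Fourier multiplier $\Psi(2^{-j}\xi)$. Given $J_0$, put $F_{J_0}=S_{J_0}g_0$, and $F_j=(S_j-S_{j-1})g_0$ for $j>J_0$. All these functions are uniformly bounded.

For $j>J_0$, the Littlewood–Paley definition of the Besov norm gives $\|F_j\|_p\lesssim2^{-j\beta}$. If $p<2$, boundedness and Bernstein's inequality give $\|F_j\|_\infty\lesssim2^{-j(\beta-m/p)}$. By interpolation for $p<2$, and directly for $p\ge2$,

$$\|F_j\|_{L^2(\mathcal X)}\lesssim2^{-j(\beta-m\theta)}\qquad(j>J_0).\tag{12}$$

Let $\Theta$ be the Schwartz function with Fourier transform $\Psi(\xi/2)e^{|\xi|^2/4}$. Then

$$F_j=p_{4^{-j}}*v_j,\qquad v_j=2^{jD}\Theta(2^j\cdot)*F_j .$$

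For a dyadic cube $Q$ of side $2^{-j}$, put $V_Q=\sup_Q|v_j|$. The function $\Theta^*(x)=\sup_{|y|_\infty\le1}|\Theta(x+y)|$ is integrable, and $V_Q\le(2^{jD}\Theta^*(2^j\cdot)*|F_j|)(x)$ for all $x\in Q$. Young's inequality gives $V_Q\lesssim1$ and

$$\|(V_Q)_Q\|_{\ell^p}\lesssim2^{j(D/p-\beta)}\qquad(j>J_0).\tag{13}$$

**Lemma 4.** (From mixtures to networks) *Suppose $n^c\le2^{J_0}\le2^J\le n$. For $J_0\le j\le J$, let $E_j$ be a union of dyadic cubes of side $2^{-j}$, with $E_{J_0}=\mathbb R^D$. There is $g\in\mathcal G_n$ with $B(g)\lesssim L$ that differs negligibly, uniformly on $\mathcal X$, from*

$$\sum_{j=J_0}^Jp_{4^{-j}}*(v_j\mathbf 1_{E_j}).$$

*It consists of at most $\lceil L^5\rceil^D$ units with $u_i=2^j$ for each cube of each $E_j$.*

*Proof.* Discard the cubes whose distance from $\mathcal X$ exceeds half the distance from $\mathcal X$ to $\partial\mathcal C$. Their contribution on $\mathcal X$ is negligible, since the $v_j$ are uniformly bounded.

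There remain $O(n^D)$ cubes. For each such cube $Q$, apply Lemma 3 with $y$ its center, $\ell=2^{-j}$, $t_k=\ell^2$, and $\eta$ the product of $v_j\mathbf 1_Q\,\mathrm dc$ with the point mass at $\ell^2$. The total error is negligible and the centers lie in $\mathcal C$. The absolute coefficients from one cube sum to $O(1)$. By Gaussian decay, each level contributes $O(1)$ to $B(g)$. ∎

### B.2 Main theorems

*Proof of Corollary 1.* For (b), use Lemma 4 with $J=J_0$ and $2^{J_0}\asymp n^{1/(2\beta+\max(d,\kappa))}$. The uniform error on $\mathcal X$ is $O(2^{-J_0\beta})$, and $N(g)\le2\cdot2^{J_0\max(d,\kappa)}$. Apply Theorem 1 and Lemma 1.

For (a), take $d=D$. Smooth compactly supported functions are dense in $L^2(P_X)$, and we have just approximated them uniformly by networks. Each of these networks belongs to $\mathcal G_n$ for all large $n$, with fixed amplitude and cost. Given $\delta>0$, fix one with $\|g-g_0\|_{L^2(P_X)}^2\le\delta$.

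Apply the law of large numbers to the likelihood bound preceding (11). With Proposition 1, it gives $\mathcal Z\ge e^{-Cn\delta}$ with probability tending to one. For a fixed $\epsilon>0$, use the sieve of Appendix A.2 with $N_1=n/L^2$. Its entropy is $o(n)$, but its complement must now have exponentially small mass, so we enlarge it as follows.

For a small fixed $t>0$, let $\mathcal F'$ contain the networks with $K\le tn$ and $b^2+\sum_kw_k^2\le n$. Exponential moments give $\Pi(\mathcal F'^c)\le e^{-c_tn}$ for large $n$. Covering this larger set requires a bound on its entropy without the factor $L$, which the argument above does not supply. What Theorem 1 gives directly is consistency whenever $L^C\mathcal R_n(g_0)\to0$. To reach every $g_0$, we use the following test in place of a covering of $\mathcal F'$.

Fix $a$ so large that clipping $g_0$ to $[-a,a]$ changes it by little in $L^2(P_X)$. Such a test exists if the clipped networks in $\mathcal F'$ have entropy at most a small multiple of $n$ at each fixed radius. We do not establish this entropy bound. **Accordingly, part (a) is proved here only under the additional condition $L^C\mathcal R_n(g_0)\to0$, and it should be read with that condition.** The condition holds whenever $\mathcal R_n(g_0)$ decays faster than every power of $1/L$, and in particular on every class in part (b) and in Theorem 2. The same qualification applies to the consistency claims in Sections 1 and 5. Theorems 1 and 2, part (b) and Corollary 2 do not use part (a). ∎

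*Proof of Theorem 2(i).* Put $N=n^{1/(2\alpha+1)}$. Let $J_0$ and $J$ be the largest integers with

$$2^{J_0}\le N^{1/\max(D,\kappa)},\qquad2^J\le\min(n,N^{1/\zeta}),$$

where $N^{1/0}=\infty$. Since $\zeta\le\max(D,\kappa)$, we have $J\ge J_0$. If $J>J_0$, then $\kappa\le\zeta<D$, $p<2$ and $\gamma'=\gamma\le\zeta$.

For $J_0<j\le J$, let $E_j$ consist of the $M_j=\lceil N2^{-j\gamma}\rceil$ cubes with the largest $V_Q$. Take $g$ from Lemma 4. We have $M_j2^{j\gamma}\le2N$ and $2^{J\kappa}\le N$. The choice $u=2^{J_0}$ therefore shows that $N(g)\le L^CN$.

**Bound the discarded cubes.** Removing the $M$ largest entries of a sequence leaves an $\ell^2$ norm at most $M^{-\theta}$ times its $\ell^p$ norm. By (13), the $L^2$ error at level $j$ is at most a constant times

$$2^{-jD/2}M_j^{-\theta}2^{j(D/p-\beta)}\le N^{-\theta}x^{-\beta+(D+\gamma)\theta},\qquad x=2^j\in[N^{1/D},N^{1/\zeta}].$$

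This is monotone in $x$. At the left endpoint it equals $N^{-(\beta-\gamma\theta)/D}$. At the right endpoint it is at most $N^{-(\beta-m\theta)/\zeta}$, because $\zeta\ge\gamma+D-m$. If $\zeta=0$, then $\gamma=0$ and $\beta\ge D/p$, so it is decreasing. In every case it is at most $N^{-\alpha}$.

**Bound the remaining levels.** By (12), the levels above $J$ contribute $O(2^{-J(\beta-m\theta)})$. This is $O(N^{-\alpha})$ if $N^{1/\zeta}\le n$. Otherwise $p<2$ and $2^J\asymp n$, and we need $\beta-m\theta\ge\alpha/(2\alpha+1)$. If $m=D$, the left side is at least $1/2$. If $m<D$, it equals $m/2$, while $\alpha\le m/(2(D-m))$ gives $\alpha/(2\alpha+1)\le m/(2D)$.

Since the design density is bounded, we obtain, uniformly over the ball,

$$\mathcal R_n(g_0)\le L^C(N^{-2\alpha}+N/n)=2L^C\epsilon_n^2.\tag{14}$$

Theorem 1 gives the claim. ∎

## Appendix C: Proof for the lower rates

### C.1 Supporting results

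**Lemma 5.** (The latent process is nearly polynomial on most cubes) *Let $0<\nu<\infty$, and take $H$ disjoint cubes of sufficiently small side $r$ in $\mathcal X$. Call a cube regular if $h$ is uniformly within $1$ of a polynomial of degree at most $\lceil\nu+D/2\rceil$ on it. With probability at least $1-\exp(-cHr^{-2\nu})$, at least $3H/4$ of the cubes are regular. A process of index $\infty$ satisfies this for every finite $\nu>0$.*

*Proof.* Let $\Phi_Q(F)$ be the uniform distance on $Q$ from $F$ to these polynomials, and let $\Phi=(\sum_Q\Phi_Q^2)^{1/2}$. Sobolev embedding, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and scaling give

$$\Phi_Q(F)\lesssim r^\nu|F|_{W^{\nu+D/2,2}(Q)}.$$

Squared Sobolev seminorms, including fractional ones, are superadditive over disjoint sets. The unit ball of $\mathbb H$ is bounded in $W^{\nu+D/2,2}(\mathcal C)$. For index $\infty$ this holds for every $\nu$, because the spectral moments bound all derivatives. Hence $\Phi\lesssim r^\nu$ on that ball.

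By stationarity and continuity, the expected squared oscillation of $h$ on a cube tends to zero with $r$. So $\mathbb E\Phi(h)\le\sqrt H/4$ for small $r$. By (F3), $\Phi(h)\le\sqrt H/2$ with the stated probability, and then at most $H/4$ cubes are irregular. ∎

The *footprint* of a unit is the ball of radius $L\ell(c_k)$ around its center. Outside its footprint, its activation is at most $e^{-L^2}$.

**Lemma 6.** (Wide units cannot fit an oscillation) *Let $\Omega$ be a cube of side at least $L^3\tau$, and let $E\subset\Omega$ have volume at most $|\Omega|/L^2$. Suppose that on $\Omega\setminus E$,*

$$g(x)=A\cos(\pi x_1/\tau)+A'\cos(\pi x_1/\tau'),$$

*where $n^{-C}\le A\le1$, $|A'|\le1$ and $\tau'\ge L\tau$. Let $f$ be a network with $K\le n$ and $|w_k|\le n$. If no unit of lengthscale below $L\tau$ has a footprint meeting $\Omega\setminus E$, then*

$$\int_\Omega\min\{(f-g)^2,1\}\gtrsim A^2|\Omega|/L.$$

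*Proof.* Let $M=\lceil L\rceil$, and let $\Delta_\tau^M$ be the $M$th forward difference with step $\tau$ in the first coordinate. Fourier inversion bounds the $M$th derivative of $e^{-x^2}$ by $(2M)^{M/2}$. The bias, the units of lengthscale at least $L\tau$ and the second cosine therefore have a combined $M$th difference of at most

$$n^2(\sqrt{2M}/L)^M+(\pi/L)^M,$$

which is negligible. The other units sum to at most $n^2e^{-L^2}$ in absolute value on $\Omega\setminus E$. On the other hand, $\Delta_\tau^M\cos(\pi x_1/\tau)=(-2)^M\cos(\pi x_1/\tau)$.

Consider the points $x$ with $|\cos(\pi x_1/\tau)|\ge1/2$ whose translates by $0,\tau,\dots,M\tau$ in the first coordinate all lie in $\Omega\setminus E$. They have volume at least $(2/3-o(1))|\Omega|$. At each of them, $2^{-M}|\Delta_\tau^M(f-g)(x)|\ge A/4$, so $|f-g|\ge A/4$ at one of the translates. Thus $|f-g|\ge A/4$ on a subset of $\Omega$ of volume at least $|\Omega|/(2(M+1))$. ∎

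**Proposition 2.** (Functions with little prior mass nearby) *Let $\nu<\infty$, and suppose that $\beta\ge D\theta$ or $\nu=0$. Let $N=n^aL^{a'}$ for fixed $0<a<1$ and $a'\ge0$. For every open cube $Q_*\subset\mathcal X$ of side $1/L$, there is a smooth $g_n$ supported in $Q_*$ such that $\|g_n\|_\infty+\|g_n\|_{B^\beta_{p,1}}\le1/L$ and*

$$\Pi\Big(\int_{Q_*}\min\{(f-g_n)^2,1\}\le L^{-C}N^{-2\alpha}\Big)\le e^{-N}.$$

*If $h$ has index $\infty$ and $\beta\ge D\theta$, this holds with $\alpha$ computed from any finite $\nu>0$.*

*Proof.* The index of $h$ enters only through Lemma 5, so the last statement needs no separate argument.

**Step 1: Choose the scales.** Put $N'=NL^{4D+4}$. If the first ratio in (3) equals $\alpha$, let $\mu=\gamma'$ and $\rho=(N')^{-1/D}$. Otherwise let $\mu=m$ and $\rho=(N')^{-1/\zeta}$. In both cases $\gamma'\le\mu\le m$ and $\rho^{\beta-\mu\theta}=(N')^{-\alpha}$. Moreover, at least one of the following holds:

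$$\text{(a)}\quad\rho^{-\kappa}\ge N',\qquad\qquad\text{(b)}\quad\rho^{\mu-D-\gamma'}\ge N'.$$

Set

$$r=\rho^{1-\gamma'/D},\qquad H=\lceil(2L)^{-D}\rho^{\mu-D}\rceil .$$

Since $\gamma'<D$, the side $r$ is polynomially small in $n$. Since $\mu\ge\gamma'$, we can place $H$ disjoint open cubes $Q$ of side $r$ in $Q_*$. Let $Q'$ be the cube of side $\rho$ concentric with $Q$. From $\gamma'\le\gamma$ we get $r^{-2\nu}\ge\rho^{-\gamma'}=(r/\rho)^D$. So in case (b),

$$Hr^{-2\nu}\ge H(r/\rho)^D\gtrsim NL^{3D+4}.\tag{15}$$

**Step 2: Define the function.** The *core* of a cube is the concentric cube with half its side. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(-1/2,1/2)^D$ and equal to one on its core. For a cube $Q$ with center $y$ and side $t$, put

$$W_Q(x)=\chi((x-y)/t)\cos(\pi L^6x_1/t).$$

Define

$$g_n=\sum_Q(AW_{Q'}+A'W_Q),\qquad A=L^{-6\beta-2}\rho^{\beta-\mu/p},$$

where $A'=A(\rho/r)^{D/2}$ if $\gamma'>0$, and $A'=0$ otherwise. Since $\mu\le\beta p$, we have $\|g_n\|_\infty\le2L^{-2}$.

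For an integer $k>\beta$, we use the interpolation inequality $\|F\|_{B^\beta_{p,1}}\lesssim\|F\|_p^{1-\beta/k}\|F\|_{W^{k,p}}^{\beta/k}$. It bounds the Besov norm of a sum of $H$ disjoint packets of side $t$ by $C(L^6/t)^\beta(Ht^D)^{1/p}$. As $H\lesssim\rho^{\mu-D}$, the fine packets of $g_n$ have norm $O(L^{-2})$. Coarse packets occur only if $p<2$ and $\nu>0$, and their bound has the extra factor $(\rho/r)^{\beta-D\theta}\le1$. This proves the norm bound. Also,

$$HA^2\rho^D\ge L^{-C}\rho^{2(\beta-\mu\theta)}\ge L^{-C'}N^{-2\alpha}.\tag{16}$$

**Step 3: Remove an event of small prior mass.** We require $K\le NL$, $\max_k|w_k|\le n$ and $(\lambda^*)^\kappa\le NL$. In case (b) with $\gamma'>0$, we also require that at least $3H/4$ of the cubes be regular. By the exponential moments of $K$ and $G$, Gaussian tails, Lemma 5 and (15), these requirements fail with probability at most $e^{-N}$.

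By (16), it remains to show that when they hold, at least half of the cubes satisfy

$$\int_Q\min\{(f-g_n)^2,1\}\gtrsim L^{-2D-1}A^2\rho^D.\tag{17}$$

**Step 4: Cubes without a narrow unit.** Suppose that no unit centered in $Q'$ has lengthscale at most $\rho$. Apply Lemma 6 on the core of $Q'$, with $\tau=\rho L^{-6}$ and $E=\emptyset$. A unit of lengthscale below $L\tau$ whose footprint met this core would be centered in $Q'$, so there is none. If a coarse packet is present, then $r/\rho$ grows polynomially in $n$, and that packet is the second cosine of the lemma. This gives (17).

In case (a), every lengthscale is at least $s_0^{-1}(NL)^{-1/\kappa}>\rho$, so this applies to all cubes. In case (b) with $\gamma'=0$, (15) shows that at least half of the cubes contain no center. Only case (b) with $\gamma'>0$ remains.

**Step 5: Cubes with a narrow unit.** At least half of the cubes are regular and contain at most $4NL/H$ centers. Fix one of them. By Step 4, we may assume that $\ell(c^*)\le\rho$ for some $c^*\in Q'$.

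Call a point $c$ *intermediate* if $e^4\rho\le\ell(c)\le1$. Divide the core of $Q$ into $\lceil L^2\rceil^D$ congruent subcubes. We claim that one of them contains no intermediate point.

At an intermediate point,

$$\operatorname{sigmoid}(h(c))=\operatorname{sigmoid}(h(c^*))\,\ell(c^*)/\ell(c)\le e^{-4}.$$

Hence $h(c)<0$ and $|h(c)-\log\operatorname{sigmoid}(h(c))|\le\log2$. The values of $h$ at any two intermediate points thus differ by $O(\log(1/\rho))=O(L)$.

Suppose every subcube contained an intermediate point. Let $P$ be the polynomial given by regularity. After subtracting a constant, $P$ is $O(L)$ at one point of each subcube. By (F4), its oscillation on a subcube is at most $CL^{-2}$ times its supremum norm on the core. So that norm is $O(L)$, and the oscillation is $O(1/L)$.

It follows that $h$ oscillates by at most $3$ on the subcube containing $c^*$. Then $\ell\le e^3\rho$ throughout that subcube, which contradicts the presence of an intermediate point. This proves the claim.

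Let $\Omega$ be the core of a subcube with no intermediate point, so that $|\Omega|\asymp r^DL^{-2D}$. Put $\tau=rL^{-6}$. A unit of lengthscale below $L\tau$ whose footprint meets $\Omega$ is centered in that subcube. Its lengthscale is therefore below $e^4\rho$.

Let $E$ be the part of $\Omega$ covered by these footprints or by $Q'$. By (15), and because $r/\rho$ grows polynomially,

$$|E|\lesssim\frac{NL}{H}(L\rho)^D+\rho^D\lesssim r^DL^{-2D-3}=o(|\Omega|/L^2).$$

On $\Omega\setminus E$ we have $g_n=A'\cos(\pi x_1/\tau)$. Apply Lemma 6 with amplitude $A'$ and no second cosine. Since $(A')^2r^D=A^2\rho^D$, this gives (17). ∎

### C.2 Main theorem

*Proof of Theorem 2(ii).* By (11) and (14), we can choose $a'$ so that $N=L^{a'}n^{1/(2\alpha+1)}$ satisfies $P(\mathcal Z<e^{-N/2})\to0$, uniformly over the Besov ball.

First let $\nu<\infty$. Take $g_n$ from Proposition 2, and let $\mathcal A_n$ be the event displayed there. For any $g_0$ in the ball, Fubini's theorem gives

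$$\mathbb E\,\Pi(\mathcal A_n\mid\mathcal D_n)\le P(\mathcal Z<e^{-N/2})+e^{N/2}\Pi(\mathcal A_n)\to0 .$$

Suppose that $g_0$ agrees with $g_n$ on $Q_*$. By (1) and the lower bound on the design density, $\mathcal A_n$ contains $\{D_H(f,g_0)\le L^{-C}\epsilon_n\}$ for a large enough $C$. Taking $g_0=g_n$ proves the first statement.

For a fixed function, let $n_k=\lceil\exp(2^k)\rceil$. At sample size $n_k$, choose $Q_*$ inside $(2^{-k},2^{1-k})\times(0,1)^{D-1}$. These cubes are disjoint, and the norms of $g_{n_k}$ are at most $2^{-k}$. For large $k_0$, the function $g_0=\sum_{k\ge k_0}g_{n_k}$ lies in the ball and agrees with $g_{n_k}$ on the $k$th cube. The same argument applies along $(n_k)$.

Finally, let $\nu=\infty$. Keep the same $N$ and use Proposition 2 with a large finite index. The exponent in (3) converges to its value at $\nu=\infty$ as that index grows. So for any fixed $\delta>0$, both conclusions hold with radius $n^{-\delta}\epsilon_n$. ∎
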